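# When rewarded soups fall over: sharp stability thresholds for interpolating controllers fine-tuned on diverse rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarded soups fine-tune one expert per reward and then interpolate the weights. In control tasks, these weights act inside a feedback loop. How different can the rewards be before an average of optimal controllers destabilizes the system? We answer this question for linear-quadratic control with $n$ states. Let $\kappa$ bound the diversity of the rewards, for example by the ratio between the action penalties of a cautious and a risky expert. With one actuator and $n\ge3$, all soups of any number of experts are stable on all systems if and only if
$$\kappa\le\Big(\frac{1+\sin(\pi/n)}{1-\sin(\pi/n)}\Big)^2 .$$
With several actuators, the threshold for two experts is $\log\kappa=\frac{2\pi}{n+1}+O(n^{-3})$. We also prove guarantees of Pareto optimality and, for one actuator, of linear mode connectivity. They depend on the system only through $n$, and for one actuator they are asymptotically exact. The main idea is to treat the preference between two rewards as a complex variable.

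## 1 Introduction

Rewarded soups (RS), introduced by Ramé et al. [1], replace one training per preference by one training per reward, followed by weight interpolation. The strategy rests on two working hypotheses. Linear mode connectivity (LMC) says that interpolated weights earn at least the interpolated rewards. Pareto optimality says that they cover the Pareto front. The supporting theory in [1] takes the rewards to be concave quadratics of the weights. There, LMC is automatic and the suboptimality bound does not depend on the dimension.

**Risky and cautious experts.** One experiment in [1] calls for a different model. A humanoid is fine-tuned twice, with two different penalties $\alpha\sum_t a_t^2$ on its actions, and the resulting risky and cautious controllers are interpolated. Here the reward is not concave in the weights: even for linear systems, the average of two stabilizing controllers can be unstable [2]. Yet the ingredients of a soup are special. They are *optimal*, for the *same* system, under *related* rewards. We ask how much protection this gives.

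**Towards closed-loop guarantees.** We study linear-quadratic control, where the experts can be trained exactly, so any failure is due to the interpolation. We find that the worst case is governed by $n\log\kappa$, which couples the number of states with the diversity of the rewards. Our contributions are the following.

- We find the exact stability threshold for one actuator and any number of rewards (Theorem 1).
- We find the threshold for several actuators and two rewards up to $O(n^{-3})$ (Theorem 2). With 50 states, action penalties that differ by 13% are always safe to mix, while 14% can make the uniform soup diverge.
- We quantify both working hypotheses below the threshold (Theorems 3 and 4), and the speed of divergence above it (Proposition 1).

Section 3 describes the extremal environments. All proofs are in the supplementary material.

## 2 Rewarded soups in closed loop

### 2.1 Linear-quadratic control with diverse rewards

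We consider a real stabilizable system $x_{t+1}=Ax_t+Bu_t$ with $n$ states and $m$ actuators. The initial state is random, with $\Sigma_0=\mathbb E\,x_0x_0^\top\succ0$. Weights $\theta\in\mathbb R^{m\times n}$ define the policy $u=\theta x$. Given positive definite quadratic forms $c_1,\dots,c_N$ in $(x,u)$, the rewards are
$$R_i(\theta)=-\mathbb E\sum_{t\ge0}c_i(x_t,u_t).$$
We call $\theta$ *stable* if the spectral radius $\rho(A+B\theta)$ is less than $1$. Otherwise all rewards equal $-\infty$.

**Experts and soups.** Riccati theory [3] gives a stable $\theta_i$, a matrix $G_i\succ0$ and a quadratic form $P_i$ such that
$$c_i(x,u)=|u-\theta_ix|_{G_i}^2+P_i(x)-P_i(Ax+Bu), \tag{1}$$
where $|v|_G^2=v^*Gv$. The last two terms telescope, so the *regret* of a stable policy is
$$L_i(\theta):=R_i(\theta_i)-R_i(\theta)=\mathbb E\sum_{t\ge0}|u_t-\theta_ix_t|^2_{G_i}. \tag{2}$$
Thus $\theta_i$ is the unique expert for $R_i$. Policy gradient reaches it from any stable initialization [2], in particular from a shared one. For $\lambda,\mu$ in the simplex, the soup is $\theta_\lambda=\sum_i\lambda_i\theta_i$, and a user with preference $\mu$ wants to minimize $L_\mu=\sum_i\mu_iL_i$.

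**Diversity of the rewards.** Throughout, $\kappa>1$ is a number such that
$$\max\frac{c_i}{c_j}\le\kappa\,\min\frac{c_i}{c_j}\qquad\text{for all }i,j,$$
with extrema taken over $(x,u)\ne0$. Each expert's total cost is then within a factor $\kappa$ of the optimum for every other reward. We define the angle $\gamma\in(0,\pi/2)$ by
$$\sin\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that }\gamma\sim\tfrac14\log\kappa\text{ as }\kappa\to1 .$$

The analogue of the locomotion experiment is a *penalty pair of ratio $\kappa$*:
$$c_i(x,u)=q(x,u)+\alpha_i|u|^2\quad(i=1,2),\qquad \alpha_2=\kappa\alpha_1>0,$$
with a shared positive definite task cost $q$. Our guarantees hold for general costs, while all our counterexamples are penalty pairs.

### 2.2 Stability of the interpolated controllers

#### 2.2.1 One actuator

**Theorem 1 (Exact threshold).** *Let $m=1$. Set $\kappa_1=\kappa_2=\infty$ and*
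$$\kappa_n=\Big(\frac{1+\sin(\pi/n)}{1-\sin(\pi/n)}\Big)^2\qquad(n\ge3).$$

1. *If $\kappa\le\kappa_n$, that is if $n\gamma\le\pi$, then every soup of any number of experts is stable.*
2. *If $\kappa>\kappa_n$, then some system with $n$ states has a penalty pair of ratio $\kappa$ whose uniform soup satisfies $\rho\big(A+B\frac{\theta_1+\theta_2}2\big)>1$.*

**Remark 1.** The number $\sqrt{\kappa_n}$ is the ratio of the radii of an annulus in which a Steiner chain of $n$ tangent circles closes up. This is how the instability arises. The ratio of the two experts' characteristic polynomials is confined to an annulus, and in the worst case each state moves it one circle further around. Some soup becomes unstable when it reaches the negative axis.

**Remark 2.** For linear policies, averaging the weights is the same as averaging the actions. Prediction ensembling therefore has the same threshold.

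#### 2.2.2 Several actuators

We say that the costs have *radius* $\delta>0$ if $e^{-\delta}c_0\le c_i\le e^{\delta}c_0$ for all $i$ and some quadratic form $c_0$. Rescaling a cost does not change its expert. After rescaling, we can always take $c_0=c_1$ and $\delta=\frac12\log\kappa$. When $N=2$, we can take $\delta=\frac14\log\kappa$, with $c_0$ the coefficientwise geometric mean in a basis that diagonalizes both costs.

**Theorem 2 (Threshold for several actuators).** *Let $m,n\ge2$.*

1. *If $(n+1)\delta<\pi/2$, then every soup is stable. In particular, this holds for two experts when $\log\kappa<\frac{2\pi}{n+1}$, and for any number of experts when $\log\kappa<\frac{\pi}{n+1}$.*
2. *Let $\eta_n=\sin\frac{\pi}{2n+2}$ for even $n$, and $\eta_n=\tan\frac{\pi}{2n+2}$ for odd $n$. If*
$$\log\kappa>2\log\frac{1+\eta_n}{1-\eta_n}=\frac{2\pi}{n+1}+O(n^{-3}),$$
*then some system with $n$ states and $m$ actuators has a penalty pair of ratio $\kappa$ whose uniform soup has spectral radius greater than $1$.*

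On the logarithmic scale, a second actuator thus asymptotically halves the admissible diversity. Further actuators make essentially no difference.

| States $n$ | 2 | 3 | 4 | 6 | 10 | 50 |
|---|---|---|---|---|---|---|
| $m=1$ | $\infty$ | 193.99 | 33.97 | 9 | 3.59 | 1.286 |
| $m\ge2$, at least | 8.12 | 4.81 | 3.51 | 2.45 | 1.770 | 1.1311 |
| $m\ge2$, at most | 9 | 5.83 | 3.59 | 2.48 | 1.774 | 1.1312 |

*Table 1: the critical ratio between the cautious and the risky action penalty.*

#### 2.2.3 Speed of divergence

No $\kappa>1$ is safe in all dimensions. However, the speed of divergence has a dimension-free bound.

**Proposition 1.** *For $m=1$ and fixed $\kappa$, the supremum of $\rho(A+B\theta_\lambda)$ over all $n$, systems, rewards and soups equals $\coth(\pi^2/\log\kappa)$. For any $m$ and radius $\delta<\pi/2$, we have $\rho(A+B\theta_\lambda)\le\coth\big(\frac{\pi^2}{4\delta}-\frac\pi2\big)$.*

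For example, with one actuator and $\kappa=10$, the asymptotic growth rate is below $0.04\%$ per step.

### 2.3 The working hypotheses below the threshold

#### 2.3.1 Linear mode connectivity

For two distinct experts, write $\theta_\lambda=(1-\lambda)\theta_1+\lambda\theta_2$ and normalize the regrets as
$$\ell_1=\frac{L_1(\theta_\lambda)}{L_1(\theta_2)},\qquad \ell_2=\frac{L_2(\theta_\lambda)}{L_2(\theta_1)}.$$
LMC means that $\ell_1\le\lambda$ and $\ell_2\le1-\lambda$ for all $\lambda$. The plotted fronts in [1] display a weaker property, $\ell_1+\ell_2\le1$: the front lies above the chord between the experts.

**Theorem 3 (Shape of the front).** *Let $m=1$, $N=2$ and $n\gamma\le\pi/2$. For all $\lambda$,*
$$\ell_1+\ell_2+2\cos(n\gamma)\sqrt{\ell_1\ell_2}\le1 .$$
*If moreover $2\cos(n\gamma)\ge\sqrt\kappa$, then LMC holds.*

#### 2.3.2 Pareto optimality

**Theorem 4 (Near-optimality).** *Let $N$ and $\mu$ be arbitrary.*

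1. *If $m=1$ and $n\gamma<\pi$, then the coefficients $\lambda_i\propto\mu_iG_i$ give*
$$L_\mu(\theta_\lambda)\le\frac{\min_\theta L_\mu(\theta)}{\cos^2\gamma\,\cos^2(n\gamma/2)} .$$
2. *For any $m$, if $(n+1)\delta<\pi/2$, then the coefficients $\lambda=\mu$ give*
$$L_\mu(\theta_\lambda)\le\frac{e^{4\delta}\min_\theta L_\mu(\theta)}{\cos^2((n+1)\delta)} .$$

Both maps $\mu\mapsto\lambda$ are bijections. So every preference is served by a soup within the stated factor, and every soup serves some preference. The first rule is the closed-loop counterpart of the curvature weighting derived in [1].

#### 2.3.3 Tightness

**Proposition 2.** *Let $m=1$, $n\gamma<\pi$ and $0<\phi<(n-2)\gamma$. There is a sequence of systems with $n$ states and penalty pairs of ratio $\kappa$ along which, uniformly in $\lambda$,*
$$(\ell_1,\ell_2)\longrightarrow\frac{\big(\lambda^2,\,(1-\lambda)^2\big)}{|1-\lambda+\lambda e^{i\phi}|^2}.$$
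*Along this sequence, the uniform soup has $L_\mu\ge(\cos^{-2}(\phi/2)-o(1))\min L_\mu$ for every $\mu$.*

The limiting front satisfies $\ell_1+\ell_2+2\cos\phi\sqrt{\ell_1\ell_2}=1$, and violates $\ell_2\le1-\lambda$ for small $\lambda$ when $\phi>\pi/3$. For one actuator, we thus obtain three sharp transitions as $n\to\infty$ with $\frac n4\log\kappa\to\phi$.

| Property of two-expert soups | Always holds if | Can fail if |
|---|---|---|
| LMC | $\phi<\pi/3$ | $\phi>\pi/3$ |
| Front above the chord | $\phi<\pi/2$ | $\phi>\pi/2$ |
| Stability | $\phi<\pi$ | $\phi>\pi$ |

For $\phi<\pi$, the best constant in Theorem 4(1) tends to $\cos^{-2}(\phi/2)$. For $2\pi/3<\phi<\pi$, the uniform soup is stable but can be worse than both experts on both rewards.

## 3 Worst-case environments

Let $\mathbb T$ be the unit circle and $\Omega=\{|z|\ge1\}\cup\{\infty\}$. For each environment, we first design a transfer function and then turn it into a penalty pair with the next lemma.

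**Lemma 1 (Realization).** *Let $F(z)=D+C(z-A)^{-1}B$ be a real $m\times m$ transfer function with $n$ states and $\rho(A)<1$. Suppose that for some $b>0$ its singular values lie in $(b,b\sqrt\kappa)$ throughout $\Omega$. Then some system with $n$ states and $m$ actuators has a penalty pair of ratio $\kappa$ whose soups have closed-loop matrices $A-\lambda BD^{-1}C$. Their eigenvalues in $\Omega$ are the zeros of $\det\big((1-\lambda)F(\infty)+\lambda F(z)\big)$.*

The resulting system is even stable without control.

### 3.1 One actuator: a chain of circles

For $0<\beta<\gamma$ and small $\varepsilon>0$, let
$$f_{n,\beta}(z)=\prod_{k=1}^nh\big(\varepsilon^{\,n+1-2k}s\big),\qquad h(s)=\frac{1+e^{-i\beta}s}{s+e^{-i\beta}},\qquad s=\frac{z-i}{z+i}. \tag{3}$$
Each factor turns the phase by $2\beta$. The factors act on separate frequency scales, so their phases accumulate while their variations in modulus do not. This environment proves Theorem 1(2) and, with two extra states, Proposition 2.

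### 3.2 Two actuators: a chain of shears

Identify $\mathbb R^2$ with $\mathbb C$. Let $\chi=\pi/2$ for even $n$ and $\chi=\pi/2-\pi/(2n+2)$ for odd $n$. Take $\beta$ slightly above $\pi/(2n+2)$ and set $\eta=\sin\beta/\sin\chi$. Let $F_k$ be the real $2\times2$ matrix of the map $v\mapsto e^{2ik\beta}v+\eta e^{2ik\chi}\bar v$, and let
$$F(z)=F_0+\sum_{k=1}^n\frac{\varepsilon^{2k}}{s+\varepsilon^{2k}}\,(F_k-F_{k-1}),\qquad s=\frac{z-1}{z+1}. \tag{4}$$
Each increment has rank one, so it costs one state. In (3), the total rotation is shared between two conjugate frequencies. In (4), it is all spent at $z=1$, which explains the factor two between Theorems 1 and 2.

## 4 Related work

The analysis of **weight interpolation** in [1], and later in [4, 5], uses rewards that are concave quadratics of the weights, a model in which instability cannot occur. For **multi-objective linear-quadratic control**, the closest work is that of Jadbabaie, Shah and Sinclair [6]. Building on Riccati perturbation theory [7], they approximate the Pareto front by retraining on a grid of preferences. Their constants involve the norms of the system matrices and its stability margins, so they give no threshold that is uniform over systems. In **gain scheduling**, interpolating gains is known to be unsafe, which has motivated stability-preserving schemes [8]. The interpolated gains can also be optimized jointly [9]. The classical gain margins [10, 11] concern perturbations of a single optimal controller. We know of no earlier sharp threshold for averages of optimal controllers.

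Our proofs start from two classical tools: Kalman's return-difference identity [10] and the phase criterion for polytopes of polynomials [12]. They reduce Theorem 1 to a **gain–phase inequality**. Anderson and Green [13] obtained gain–phase bounds for rational functions in terms of their degree, and we claim no novelty for the existence of such bounds or for the infinitesimal form (6) below. To our knowledge, the exact constant at finite $\kappa$ (Lemma 2) and its proof by complex preferences are new.

## 5 Discussion: limitations and practical impacts

Our results are **worst-case statements for linear policies**, and they do not contradict the experiments of [1]. The extremal systems have widely separated time scales, and Proposition 1 shows that their divergence can be slow. A user who validates $\lambda$ can also fall back on an expert, although short validation episodes may miss a slow instability.

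**Two gaps remain** in the stability threshold for several actuators. For two experts, it is determined only up to $O(n^{-3})$. For many experts, the critical $\log\kappa$ is determined only up to a factor of about two.

Finally, there is a **remedy** when the experts' state covariances $\Sigma_i=\mathbb E\sum_tx_tx_t^\top$ are available. The merge
$$\bar\theta=\Big(\sum_i\lambda_i\theta_i\Sigma_i\Big)\Big(\sum_i\lambda_i\Sigma_i\Big)^{-1}$$
is stable and earns at least the interpolated rewards, for all $n$, $m$ and $\kappa$. This follows from a standard convexification of state feedback [14], recalled in Appendix C. It is the full-matrix form of Fisher merging [15] for Gaussian policies with fixed variance. Ramé et al. suggest combining Fisher merging with RS, and our results give a reason to do so in control.

## 6 Conclusion

Optimality of the ingredients protects a soup of controllers up to an explicit level of reward diversity. In terms of $\log\kappa$, this level is inversely proportional to the number of states. Models that are quadratic in the weights cannot show this dependence, which comes from the accumulation of phase in the feedback loop.

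## References

[1] A. Ramé, G. Couairon, M. Shukor, C. Dancette, J.-B. Gaya, L. Soulier, M. Cord. Rewarded soups: towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. *NeurIPS*, 2023.

[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[3] P. Lancaster, L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[4] G. Xie, X. Zhang, T. Yao, Y. Shi. Bone Soups: a seek-and-soup model merging approach for controllable multi-objective generation. arXiv:2502.10762.

[5] A. Moayedikia. Interference bounds and merge-aware training dynamics for composable fine-tuned models. arXiv:2611.25430.

[6] A. Jadbabaie, D. Shah, S. R. Sinclair. Multi-objective LQR with linear scalarization. arXiv:2408.04488.

[7] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

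[8] D. J. Stilwell, W. J. Rugh. Stability preserving interpolation methods for the synthesis of gain scheduled controllers. *Automatica* 36, 2000.

[9] S. Shakeri, P. Baranyi, M. Mesbahi. Hidden star-convexity in policy optimization for gain-scheduled LQR. arXiv:2608.02493.

[10] R. E. Kalman. When is a linear control system optimal? *J. Basic Engineering* 86, 1964.

[11] M. G. Safonov, M. Athans. Gain and phase margin for multiloop LQG regulators. *IEEE Trans. Automatic Control* 22, 1977.

[12] S. P. Bhattacharyya, H. Chapellat, L. H. Keel. *Robust Control: The Parametric Approach*. Prentice Hall, 1995.

[13] B. D. O. Anderson, M. Green. Hilbert transform and gain/phase error bounds for rational functions. *IEEE Trans. Circuits and Systems* 35, 1988.

[14] J. Bernussou, P. L. D. Peres, J. C. Geromel. A linear programming oriented procedure for quadratic stabilization of uncertain systems. *Systems & Control Letters* 13, 1989.

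[15] M. Matena, C. Raffel. Merging models with Fisher-weighted averaging. *NeurIPS*, 2022.

[16] D. B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numerical Algorithms* 42, 2006.

[17] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.

---

# Supplementary material

- Appendix A proves the guarantees.
- Appendix B verifies the worst-case environments.
- Appendix C treats covariance-weighted merging.

## A Theoretical guarantees

### A.1 From rewards to frequencies

For any stable $\theta_0$, we may use $u-\theta_0x$ as the action. This translates all weights and preserves the closed loops, the regrets, $G_i$, $\kappa$ and $\delta$. So we assume $\rho(A)<1$. Define
$$V(z)=\begin{pmatrix}(z-A)^{-1}B\\ I\end{pmatrix},\qquad T_\theta(z)=I-\theta(z-A)^{-1}B .$$
Write $T_i$ for $T_{\theta_i}$. The soup has $T_\lambda=\sum_i\lambda_iT_i$. Since
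$$\det T_\theta(z)=\frac{\det(z-A-B\theta)}{\det(z-A)},$$
the closed-loop eigenvalues in $\Omega$ are the points where $T_\theta$ is singular.

We extend quadratic forms to Hermitian forms. The pair $(x,u)=V(z)v$ satisfies $Ax+Bu=zx$, so (1) gives Kalman's identity
$$c_i(V(z)v)=|T_i(z)v|^2_{G_i}\qquad(z\in\mathbb T,\ v\in\mathbb C^m). \tag{5}$$

### A.2 A sharp gain–phase inequality

**Lemma 2.** *Let $f$ be a ratio of two complex polynomials of degree $n$ with all roots in the open unit disc. Suppose that $\max_{\mathbb T}|f|^2\le\kappa\min_{\mathbb T}|f|^2$. Then a continuous branch of $\arg f$ has oscillation at most $2n\gamma$ on $\Omega$. The inequality is strict for $n\ge2$.*

*Proof.* We join the two polynomials by a complex family, apply the Schwarz lemma in the parameter, and then exclude equality.

**First step.** The harmonic function $\arg f$ attains its extremes at two points of $\mathbb T$, which we may take distinct. By a Möbius change of variable, we replace $\Omega$ by the closed right half-plane and these points by $0$ and $\infty$. Then $f=\tilde p/p$, where
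$$p(s)=\prod_{k=1}^n(s+a_k),\qquad\tilde p(s)=b\prod_{k=1}^n(s+b_k),\qquad\operatorname{Re}a_k,\ \operatorname{Re}b_k>0 .$$
The oscillation equals $|\sum_k\arg b_k-\sum_k\arg a_k|$, with principal arguments. We rescale $b$ so that $\kappa^{-1/2}\le|f|^2\le\kappa^{1/2}$ on $i\mathbb R\cup\{\infty\}$.

Let $U(s)=p(s)\overline{p(-\bar s)}$, and define $\tilde U$ from $\tilde p$ in the same way. On $i\mathbb R$ these polynomials equal $|p|^2$ and $|\tilde p|^2$. Hence
$$y:=\frac{\tilde U-U}{(\tilde U+U)\sin\gamma}\in[-1,1]\quad\text{on }i\mathbb R\cup\{\infty\}.$$
For $w$ in the strip $\mathbb S=\{|\operatorname{Re}w|<\pi/2\}$, define the polynomial
$$U_w=\tilde U+U+\frac{\sin w}{\sin\gamma}(\tilde U-U)=(\tilde U+U)(1+y\sin w).$$
We have $U_{-\gamma}=2U$ and $U_\gamma=2\tilde U$. On $\mathbb S$, the sine omits all real values of modulus at least $1$. So $U_w$ always has degree $2n$ and no root on $i\mathbb R$. By continuity, it has $n$ roots $-\sigma_k(w)$ in the left half-plane and $n$ roots $\sigma'_k(w)$ in the right half-plane.

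**Second step.** With principal logarithms, set
$$\varphi(w)=\frac1{2i}\sum_{k=1}^n\big(\log\sigma_k(w)-\log\sigma_k'(w)\big),\qquad\psi(w)=\frac{\varphi(w)-\varphi(-w)}{2n}.$$
The two sums are locally contour integrals of $\log(\mp s)\,U_w'(s)/U_w(s)$, so $\varphi$ is holomorphic. Moreover $|\operatorname{Re}\varphi|<n\pi/2$. Thus $\psi$ maps $\mathbb S$ into itself and fixes $0$.

We have $\varphi(-\gamma)=\sum_k\arg a_k$ and $\varphi(\gamma)=\sum_k\arg b_k$. So $\psi(\gamma)$ is real and the oscillation equals $2n|\psi(\gamma)|$. Since $\tan(w/2)$ maps $\mathbb S$ conformally onto the unit disc, the Schwarz lemma gives $|\psi(\gamma)|\le\gamma$. Equality forces $\psi(w)\equiv\pm w$.

**Third step.** Take $w=\pm iH$ with $H\to\infty$. The coefficients of $U_w$ are $O(e^H)$. Its extreme coefficients $u_0$ and $u_{2n}$ stay bounded away from zero, because $|1+y\sin w|\ge1$. Let $s_j$ be its roots. By Landau's inequality, the Mahler measure $\mathcal M=|u_{2n}|\prod_j\max(1,|s_j|)$ is at most the Euclidean norm of the coefficients. Therefore
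$$2|\operatorname{Im}\varphi(w)|\le\sum_j\big|\log|s_j|\big|=\log\frac{\mathcal M^2}{|u_0u_{2n}|}\le2H+O(1).$$
This gives $|\operatorname{Im}\psi(iH)|\le H/n+O(1)$, which excludes $\psi(w)\equiv\pm w$ when $n\ge2$. ∎

We will also use two additive bounds. Let $g$ be a rational function of degree at most $n$ without poles in $\Omega$, with $|\operatorname{Re}g|\le1$ on $\mathbb T$. Apply Lemma 2 to $1+\varepsilon g$, for which we can take $\gamma=\varepsilon+O(\varepsilon^2)$. Letting $\varepsilon\to0$ gives
$$|\operatorname{Im}g(z)-\operatorname{Im}g(\infty)|\le2n\qquad(z\in\Omega). \tag{6}$$
Independently of the degree, the classical Schwarz lemma for maps into a strip gives
$$|\operatorname{Im}g(z)-\operatorname{Im}g(\infty)|\le\tfrac4\pi\operatorname{artanh}(1/|z|)\qquad(|z|>1). \tag{7}$$

### A.3 Simple case with one actuator

*Proof of Theorem 1(1).* The function $f=T_i/T_j$ is the ratio of two closed-loop characteristic polynomials, which are real, monic and stable. By (5), it satisfies the hypothesis of Lemma 2. Choose all arguments to vanish at $\infty$. Then $\arg f(\bar z)=-\arg f(z)$, so
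$$|\arg T_i(z)-\arg T_j(z)|\le n\gamma\qquad(z\in\Omega), \tag{8}$$
strictly if $n\ge2$. If $n\gamma\le\pi$, these differences are all less than $\pi$; for $n=1$, use $\gamma<\pi/2$. The nonzero numbers $T_1(z),\dots,T_N(z)$ then lie in an open half-plane bounded by a line through $0$. Hence $T_\lambda(z)\ne0$ on $\Omega$. ∎

*Proof of the upper bound in Proposition 1 for $m=1$.* The real part of $\log f$ lies in an interval of length $\frac12\log\kappa$. By (7), $|\arg f(z)|\le\frac{\log\kappa}\pi\operatorname{artanh}(1/|z|)$. This is less than $\pi$ when $|z|>\coth(\pi^2/\log\kappa)$, and we conclude as above. ∎

### A.4 Advanced case with several actuators

We choose the shift of Appendix A.1 so that the expert of $c_0$ is $\theta_0=0$. Then $T_0=I$.

**Lemma 3.** *Let $m$ be arbitrary and $\phi=(n+1)\delta<\pi/2$. For every $i$ and $v\ne0$, we have $\operatorname{Re}v^*G_0T_i(z)v>0$ on $\Omega$, and*
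$$\operatorname{Re}v^*G_0T_i(z)v\ge e^{-\delta}\cos\phi\,|v|_{G_0}^2\quad\text{on }\mathbb T .$$
*Moreover $G_i\succeq e^{-\delta}G_0$.*

*Proof.* We deform $c_0$ into $c_i$, bound the speed of the spectral factor, and integrate.

**First step.** Diagonalize $c_0$ and $c_i$ simultaneously and interpolate their coefficients geometrically. This gives a path of costs $c(\tau)$, $0\le\tau\le1$, with $|\dot c|\le\delta c$. The corresponding $\theta$, $G$ and $T$ are smooth in $\tau$ by the implicit function theorem. Indeed, the linearized Riccati equation is the Lyapunov equation of a stable matrix, and so is uniquely solvable.

Solve $\dot S=\frac12SG^{-1}\dot G$ with $S(0)=G_0^{1/2}$. Both $S^\top S$ and $G$ solve $\dot Y=\frac12(\dot GG^{-1}Y+YG^{-1}\dot G)$, so $S^\top S=G$. It follows that $\dot SS^{-1}=\frac12S^{-\top}\dot GS^{-1}$ is symmetric.

**Second step.** Let $W(z)=ST(z)$ and
$$X(z)=\dot WW^{-1}=\dot SS^{-1}-S\dot\theta\,(z-A-B\theta)^{-1}BS^{-1}.$$
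On $\mathbb T$, identity (5) reads $|Wv|^2=c(Vv)$. Differentiating it shows that $|\operatorname{Re}a^*Xa|\le\delta/2$ on $\mathbb T$ for every unit vector $a\in\mathbb C^m$. By the maximum principle, the same holds on $\Omega$.

The scalar function $a^*Xa$ has degree at most $n$ and is real at $\infty$. By (6), $|\operatorname{Im}a^*Xa|\le n\delta$ on $\Omega$. Adding the Hermitian and skew-Hermitian parts gives
$$\|X(z)\|\le(n+\tfrac12)\delta,\qquad\|X(\infty)\|\le\tfrac12\delta .$$

**Third step.** Fix $z\in\Omega$, and let $\xi=W(z)v$ and $\zeta=S^{-\top}G_0v$. Both vectors start at $G_0^{1/2}v$, and
$$\dot\xi=X(z)\xi,\qquad\dot\zeta=-X(\infty)\zeta,\qquad\zeta^*\xi=v^*G_0T(z)v .$$
In $\mathbb C^m=\mathbb R^{2m}$, their directions move at speeds at most $\|X(z)\|$ and $\|X(\infty)\|$. At $\tau=1$, the angle between them is therefore at most $\phi$, so $\operatorname{Re}\zeta^*\xi\ge|\zeta||\xi|\cos\phi>0$.

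The bound on $X(\infty)=\dot SS^{-1}$ also gives $|\zeta|\ge e^{-\delta/2}|v|_{G_0}$ and $G_i\succeq e^{-\delta}G_0$. Finally, on $\mathbb T$,
$$|\xi|^2=c_i(Vv)\ge e^{-\delta}c_0(Vv)=e^{-\delta}|v|^2_{G_0}.\qquad∎$$

*Proof of Theorem 2(1).* Averaging over $i$ gives $\operatorname{Re}v^*G_0T_\lambda(z)v>0$. So $T_\lambda$ is invertible on $\Omega$. ∎

*Proof of Proposition 1 for general $m$.* In the second step, use (7) instead of (6). The angle in the third step is then at most $\delta+\frac{2\delta}\pi\operatorname{artanh}(1/|z|)$, whatever $n$ is. This is less than $\pi/2$ when $|z|>\coth(\frac{\pi^2}{4\delta}-\frac\pi2)$. ∎

### A.5 Proof of Theorem 3

Shift the action so that $\theta_1=0$, and write $f=T_2$. Then $T_\lambda=1-\lambda+\lambda f$. The Sherman–Morrison formula gives
$$\theta_2(z-A-\lambda B\theta_2)^{-1}x_0=\frac{\theta_2(z-A)^{-1}x_0}{T_\lambda(z)}.$$
Let $\nu$ be the probability measure on $\mathbb T$ with density proportional to $\mathbb E|\theta_2(z-A)^{-1}x_0|^2$. For a stable soup, (2) and Parseval's identity give
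$$\ell_1=\lambda^2\,\frac{\int|T_\lambda|^{-2}d\nu}{\int|f|^{-2}d\nu},\qquad\ell_2=(1-\lambda)^2\int|T_\lambda|^{-2}d\nu. \tag{9}$$

The endpoints are trivial, so let $0<\lambda<1$. Set $Y=\lambda f/(1-\lambda)$, and let $\langle\cdot\rangle$ denote the average under the normalized measure $|T_\lambda|^{-2}d\nu$. Then
$$1/\ell_2=\langle|1+Y|^2\rangle,\qquad1/\ell_1=\langle|1+1/Y|^2\rangle .$$
Put $r=\exp\langle\log|Y|\rangle$ and $d=1+2r\cos(n\gamma)+r^2$. By (8), $|\arg Y|\le n\gamma$. Since $\cos(n\gamma)\ge0$, Jensen's inequality in the variable $\log|Y|$ gives $1/\ell_2\ge d$ and $1/\ell_1\ge d/r^2$. Hence
$$\ell_1+\ell_2+2\cos(n\gamma)\sqrt{\ell_1\ell_2}\le\frac{r^2+1+2r\cos(n\gamma)}d=1 .$$

For LMC, note that $f(\infty)=1$ implies $\min_{\mathbb T}|f|\le1\le\max_{\mathbb T}|f|$. Thus
$$\kappa^{-1/2}\le|f|\le\kappa^{1/2}\quad\text{on }\mathbb T. \tag{10}$$
If $2\cos(n\gamma)\ge\sqrt\kappa$, then $\operatorname{Re}f\ge1/2$, so $|T_\lambda|^2\ge(1-\lambda/2)^2\ge1-\lambda$. By (9), $\ell_2\le1-\lambda$. Exchanging the experts gives $\ell_1\le\lambda$. ∎

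### A.6 Proof of Theorem 4

We express the soup's errors as a projection of the errors of any other policy, and then bound the norm of this projection. In both cases the soup is stable, by Appendices A.3 and A.4. We discard the indices with $\mu_i=\lambda_i=0$.

**First step.** Run the soup and any stable policy $\theta$ from the same $x_0$. Let $e_i^\lambda(z)$ and $e_i(z)$ be their respective transforms $\sum_t(u_t-\theta_ix_t)z^{-t}$. The difference of the two trajectories starts at the zero state. So $e_i-e_i^\lambda=T_iv$ for all $i$, where $v$ is the transform of the difference of the actions. The soup satisfies $\sum_i\lambda_ie_i^\lambda=0$, which gives $v=T_\lambda^{-1}\sum_j\lambda_je_j$. Therefore
$$e^\lambda=(I-\Pi)e,\qquad(\Pi e)_i=T_iT_\lambda^{-1}\sum_j\lambda_je_j .$$

For each $z\in\mathbb T$, the map $\Pi(z)$ is a nonzero idempotent. In a Hilbert space, every idempotent other than $0$ and $I$ satisfies $\|I-\Pi\|=\|\Pi\|$ [16], so here $\|I-\Pi\|\le\|\Pi\|$. We use the norm $\|e\|^2=\sum_i\mu_i|e_i|^2_{G_i}$. By (2) and Parseval's identity,
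$$L_\mu(\theta_\lambda)\le\max_{\mathbb T}\|\Pi\|^2\,L_\mu(\theta).$$

**Second step.** If $m=1$ and $\lambda_i\propto\mu_iG_i$, Cauchy–Schwarz gives $\|\Pi\|^2=\sum_i\lambda_i|T_i|^2/|T_\lambda|^2$. By (8),
$$|T_\lambda|\ge\cos(n\gamma/2)\sum_i\lambda_i|T_i| .$$
By (10), which applies to every ratio $T_i/T_j$, the moduli $|T_i|$ lie in an interval $[a,a\sqrt\kappa]$. Let $M=\sum_i\lambda_i|T_i|$. Averaging $(|T_i|-a)(a\sqrt\kappa-|T_i|)\ge0$ gives the Kantorovich-type bound
$$\sum_i\lambda_i|T_i|^2\le a(1+\sqrt\kappa)M-a^2\sqrt\kappa\le\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}M^2=\frac{M^2}{\cos^2\gamma}.$$
This proves part 1.

**Third step.** For $\lambda=\mu$, Lemma 3 gives $|T_\lambda v|_{G_0}\ge e^{-\delta}\cos\phi\,|v|_{G_0}$ on $\mathbb T$. With $v=T_\lambda^{-1}\sum_j\mu_je_j$, we get
$$\|\Pi e\|^2=\sum_i\mu_ic_i(Vv)\le e^\delta|v|_{G_0}^2\le\frac{e^{3\delta}}{\cos^2\phi}\Big|\sum_j\mu_je_j\Big|^2_{G_0}\le\frac{e^{4\delta}}{\cos^2\phi}\|e\|^2 .$$
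This proves part 2. ∎

## B Verification of the worst-case environments

### B.1 Proof of Lemma 1

Write $c\sim c'$ if $c-c'=P(x)-P(Ax+Bu)$ for some quadratic form $P$. Equivalent costs have the same regrets on stable policies. We use the strict Kalman–Yakubovich–Popov lemma [17], which does not require controllability:

> If $A$ has no eigenvalue on $\mathbb T$, and a real quadratic form $c$ satisfies $c(V(z)v)>0$ for all $z\in\mathbb T$ and $v\ne0$, then $c$ is equivalent to a positive definite form.

Rescale $F$ so that $b=1$, and set $\tilde c_1=|u|^2$ and $\tilde c_2=|Cx+Du|^2$. These costs satisfy (1) with $P=0$ and with the policies $0$ and $-D^{-1}C$. Both policies are stable, since $T_1=I$ and $T_2=D^{-1}F$ are invertible on $\Omega$.

On $\mathbb T$ we have $I\prec F^*F\prec\kappa I$. So there are positive definite forms
$$a\sim\tilde c_2-\tilde c_1,\qquad q\sim\kappa\tilde c_1-\tilde c_2 .$$
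Applying (1) to $a$ gives $a\sim|u'|^2$, where $u'=G_a^{1/2}(u-\theta_ax)$. Hence
$$q+|u'|^2\sim(\kappa-1)\tilde c_1,\qquad q+\kappa|u'|^2\sim(\kappa-1)\tilde c_2 .$$
With $u'$ as the action, this is a penalty pair of ratio $\kappa$. The new open-loop matrix $A+B\theta_a$ is stable. The change of action is affine on the weights, so it preserves the soups and their closed loops. The last claim follows from $T_\lambda=D^{-1}((1-\lambda)D+\lambda F)$. ∎

### B.2 One actuator

**Properties of the chain (3).** The variable $s$ maps $\Omega$ onto the closed right half-plane. It sends $i,\infty,-i$ to $0,1,\infty$, and $s(\bar z)=1/\overline{s(z)}$. The zero and the pole of $h$ are in the open left half-plane, and
$$\overline{h(\bar s)}=h(1/s)=1/h(s).$$
The set of scales $\varepsilon^{n+1-2k}$ is invariant under inversion. It follows that $f=f_{n,\beta}$ is a real rational function of degree $n$, without zeros or poles in $\Omega$, and that $f(\infty)=1$. In particular, it has a real stable realization with $n$ states.

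For real $\omega$,
$$|h(i\omega)|^2=\frac{1+\omega^2+2\omega\sin\beta}{1+\omega^2-2\omega\sin\beta}.$$
This quantity and its inverse are at most $\frac{1+\sin\beta}{1-\sin\beta}<\sqrt\kappa$. It equals $1+O(\varepsilon)$ unless $\varepsilon<|\omega|<1/\varepsilon$. At any frequency, at most one factor of (3) is in that range. So for small $\varepsilon$ we have $\kappa^{-1/4}<|f|<\kappa^{1/4}$ on $\mathbb T$, hence on $\Omega$, and Lemma 1 applies.

For $s>0$, $h(s)$ has modulus one, and its argument decreases from $\beta$ to $-\beta$. Thus, as $s$ goes from $1$ to $0$, $f$ moves along the unit circle and its argument increases from $0$ to $n\beta$. In particular, $f(\pm i)=e^{\pm in\beta}$, and the constant in Lemma 2 is optimal.

*Proof of Theorem 1(2).* Choose $\pi/n<\beta<\gamma$. Then $f(z)=-1$ at some point with $|z|>1$. By Lemma 1, this point is a closed-loop eigenvalue of the uniform soup. ∎

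*Proof of Proposition 2.* Let $f=f_{n-2,\beta}$ with $\beta=\phi/(n-2)$, and fix $\varepsilon$ as above. For $0<r<1$, set
$$f_r(z)=f(z)+\frac{(1-r)^2}{z^2+r^2}.$$
As $r\to1$, $f_r\to f$ uniformly on $\Omega$. So Lemma 1 applies to the block-diagonal realization of this sum, which has $n$ states. All soups are stable by Theorem 1.

Let $x_*$ be the input vector $B$ with its first block replaced by zero. Then $C(z-A)^{-1}x_*=(1-r)^2/(z^2+r^2)$. Choose $\Sigma_0\succ0$ sufficiently close to $x_*x_*^\top$, depending on $r$. Then the measure $\nu$ in (9) converges weakly to the uniform measure on $\{i,-i\}$.

Since $|\arg f|\le(n-2)\gamma<\pi$, the modulus $|1-\lambda+\lambda f|$ is bounded away from zero on $[0,1]\times\mathbb T$. So (9) converges uniformly in $\lambda$, and $f(\pm i)=e^{\pm i\phi}$ gives the stated limit. At $\lambda=1/2$, both $\ell_i$ tend to $1/(4\cos^2(\phi/2))$.

Finally, the average of the two experts' state–action *trajectories* is a feasible decaying trajectory. By (1), its regrets are $L_1(\theta_2)/4$ and $L_2(\theta_1)/4$. Applying (1) to $\mu_1c_1+\mu_2c_2$ shows that the best linear policy does at least as well. Hence
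$$\min L_\mu\le\tfrac14\big(\mu_1L_1(\theta_2)+\mu_2L_2(\theta_1)\big).$$
The uniform soup therefore has $L_\mu\ge4\min(\ell_1,\ell_2)\min L_\mu$. ∎

*Proof of sharpness in Proposition 1.* For $r<1$ close to $1$, let
$$f(z)=\exp\Big(\frac{\log\kappa}\pi\arctan\frac rz\Big).$$
Since $|\operatorname{Re}\arctan|<\pi/4$ on the unit disc, we have $\kappa^{-1/4}<|f|<\kappa^{1/4}$ on $\Omega$. Moreover $f(\infty)=1$, and $f=-1$ at $z_r=-ir\coth(\pi^2/\log\kappa)$.

The Taylor polynomials of $f$ in $1/z$ are real, stable, and converge uniformly on $\Omega$. By Hurwitz's theorem, they take the value $-1$ at points tending to $z_r$. Apply Lemma 1 and let $r\to1$. ∎

### B.3 Several actuators: proof of Theorem 2(2)

The hypothesis says that $\eta_n<\sin\gamma$. As $\beta$ decreases to $\pi/(2n+2)$, the number $\eta$ of Section 3.2 decreases to $\eta_n$. So we can choose $\beta$ with
$$\frac{1+\eta}{1-\eta}<\sqrt\kappa,\qquad(n-1)\beta<\frac\pi2<(n+1)\beta<\pi .$$
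We count the states of (4), bound its singular values, and then locate an unstable eigenvalue.

**First step.** The real-linear map $v\mapsto av+b\bar v$ has determinant $|a|^2-|b|^2$ and singular values $\big||a|\pm|b|\big|$. So each $F_k$ has singular values $1\pm\eta$ and determinant $1-\eta^2$. Also
$$\det(F_k-F_{k-1})=4\sin^2\beta-4\eta^2\sin^2\chi=0 .$$
Each term of the sum in (4) thus has rank one and a single real pole in the unit disc. Hence $F$ has a real stable realization with $n$ states.

**Second step.** Consider $F_{k-1}+\xi(F_k-F_{k-1})$ for complex $\xi$ with $|\xi-\frac12|\le\frac12$. Its determinant is affine in $\xi$ and takes the same value at $0$ and $1$, so it equals $1-\eta^2$. Since $F_{k-1}$ and $F_k$ are real with equal Frobenius norms, its squared Frobenius norm is
$$\Big\|\frac{F_{k-1}+F_k}2\Big\|_{\rm F}^2+\Big|\xi-\frac12\Big|^2\|F_k-F_{k-1}\|_{\rm F}^2\le2+2\eta^2 .$$
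Its singular values therefore lie in $[1-\eta,1+\eta]$.

For $z\in\Omega$ we have $\operatorname{Re}s\ge0$, so each $\xi_j=\varepsilon^{2j}/(s+\varepsilon^{2j})$ lies in this disc. Choose $k\in\{1,\dots,n\}$ with $\varepsilon^{2k}$ closest to $|s|$ on the logarithmic scale. Then $|1-\xi_j|\le\varepsilon$ for $j<k$ and $|\xi_j|\le\varepsilon$ for $j>k$. Thus
$$F(z)=F_{k-1}+\xi_k(F_k-F_{k-1})+O(\varepsilon)$$
uniformly on $\Omega$, and Lemma 1 applies for small $\varepsilon$.

**Third step.** For both parities of $n$, we have $|\cos n\chi|=\sin\chi$. Therefore
$$\det(F_0+F_n)=4(\cos^2n\beta-\sin^2\beta)=4\cos((n+1)\beta)\cos((n-1)\beta)<0 .$$
Now $F(1)=F_n$ and $F(\infty)=F_0+O(\varepsilon)$. For small $\varepsilon$, the real function $z\mapsto\det(F(\infty)+F(z))$ on $[1,\infty]$ is negative at $1$ and positive at $\infty$. It has a zero $z>1$, which is a closed-loop eigenvalue of the uniform soup.

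For $m>2$, replace $F$ by $\operatorname{diag}(F,I_{m-2})$. ∎

## C Covariance-weighted merging

We recall the standard argument behind the remedy of Section 5. Let $Z(\theta,\Sigma)=\binom I\theta\Sigma\binom I\theta^{\!\top}$ and $\bar\Sigma=\sum_i\lambda_i\Sigma_i$. The difference
$$\sum_i\lambda_iZ(\theta_i,\Sigma_i)-Z(\bar\theta,\bar\Sigma)$$
vanishes outside its lower right block, which equals $\sum_i\lambda_i(\theta_i-\bar\theta)\Sigma_i(\theta_i-\bar\theta)^\top\succeq0$. Multiply by $(A\ \ B)$ and its transpose, and use $\Sigma_i=\Sigma_0+(A+B\theta_i)\Sigma_i(A+B\theta_i)^\top$. This gives
$$\Sigma_0+(A+B\bar\theta)\bar\Sigma(A+B\bar\theta)^\top\preceq\bar\Sigma .$$
So $\bar\theta$ is stable and its state covariance is at most $\bar\Sigma$. If $C_k$ is the matrix of $c_k$, then
$$-R_k(\bar\theta)\le\operatorname{tr}C_kZ(\bar\theta,\bar\Sigma)\le\sum_i\lambda_i\operatorname{tr}C_kZ(\theta_i,\Sigma_i)=-\sum_i\lambda_iR_k(\theta_i).\qquad∎$$
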